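# Dominance Pruning against Chance and an Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

Dominance pruning lets a deterministic, single-agent search keep at most $w$ states per stage, where $w$ is the width of the dominance relation. When chance or an opponent also moves, dominated states affect the answer and cannot be dropped. We show that search nevertheless remains polynomial, provided that moves preserve dominance in the sense of the stochastic consistency condition of Wellman, Ford, and Larson. Our algorithms work forward from the initial state and treat states as opaque objects that can be expanded and compared. For deterministic zero-sum games with $H$ stages and $A$ moves per state, they find the winner with $O(Aw^2H^3)$ expansions, and the exact minimax value in polynomial time. For zero-sum stochastic games with payoffs in $[0,1]$, including games with simultaneous moves, they estimate the value within $\varepsilon$, with high probability, in time polynomial in $A$, $w$, $H$, and $1/\varepsilon$. No bound depends on the number of states. The proviso cannot be dropped: if dominance is only known to order the values of states correctly, then deterministic games of width two require $2^{\Omega(\sqrt H)}$ expansions.

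## 1 INTRODUCTION

Much of the power of state-space search comes from qualitative knowledge that one situation is at least as good as another. In a deterministic problem with one agent, the worse situation can be forgotten. The cost of search is then governed by the number of mutually incomparable states, however large the state space may be.

Wellman, Ford, and Larson (1995) set out to carry this principle over to search under uncertainty. They proposed *stochastic consistency*, which says that a better state leads to a stochastically better successor, and showed that it justifies pruning paths by stochastic dominance. The attraction of the condition is that it requires no particular representation of the uncertainty. They gave no polynomial bound on the search, and their algorithm for adaptive plans works backward from a timetable.

In this paper we ask whether such qualitative knowledge suffices to make forward search tractable. We consider adaptive planning against both chance and an adversary, and obtain three results.

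1. Deterministic games with a consistent dominance relation can be solved exactly in time polynomial in the horizon, the number of moves, and the width of the relation (Theorem 1).
2. Stochastic games with bounded payoffs and a consistent relation can be solved to additive error $\varepsilon$ from samples, in time polynomial in the same quantities and $1/\varepsilon$ (Theorem 2).
3. The usual requirement on a dominance relation, that better states have higher value, is not enough. For win-or-lose games with two moves and width two, the number of expansions then lies between $2^{\Omega(\sqrt H)}$ and $2^{O(\sqrt{H\log H})}$ (Theorem 3).

The next two sections define the problem and the conditions on dominance. Section 4 presents the search procedure on which both positive results rest, and Sections 5 and 6 apply it. Section 7 proves the lower bound. We close with related work and open questions.

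## 2 SEARCH WITH CHANCE AND AN ADVERSARY

States are arranged in stages $0,\dots,H$, and search begins at a state $x_0$ of stage 0. A state $x$ of stage $H$ has a payoff $u(x)\in[0,1]$. Any other state has a nonempty set of moves, drawn from $\{1,\dots,A\}$. Move $a$ leads to a state $x'$ of the next stage with distribution $P(\cdot\mid x,a)$. Values are defined by $V=u$ at stage $H$, and otherwise by

$$Q(x,a)=E[V(x')\mid x,a],\qquad V(x)=\Phi_x\big(Q(x,\cdot)\big).$$

The *backup* $\Phi_x$ maps vectors with entries in $[0,1]$ into $[0,1]$. We require only that, for every $c\ge0$,

$$v_a\ge v'_a-c\ \text{ for all } a\quad\Longrightarrow\quad \Phi_x(v)\ge\Phi_x(v')-c. \tag{1}$$

The backup is the maximum where the planner (Max) moves, and the minimum where the adversary (Min) moves. If they move simultaneously, a move is a pair of choices and the backup is the value of a matrix game. A *deterministic game* is one in which every backup is a maximum or a minimum, and each move $a$ at $x$ has a single successor $xa$.

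A *dominance relation* is a reflexive, transitive relation $\succeq$ within each stage, such that comparable states have the same moves. Its *width* is the largest number of pairwise incomparable states in a stage, and $w$ denotes a known upper bound on it. By Dilworth's (1950) theorem, any finite collection of states from one stage can be partitioned into at most $w$ chains.

States are opaque. Given a state that it has already generated, an algorithm may list its moves, evaluate its backup or payoff, sample its successors, and compare it under $\succeq$ with another generated state. Each such operation, and each arithmetic operation, counts as one step. The state spaces may be infinite. If they are uncountable, we take them to be standard Borel spaces, with the relation and the problem data Borel.

For example, suppose that a courier's state is a location and a clock time, and that an earlier time dominates a later one at the same location. The width is at most the number of locations. If the courier can choose between reaching a pier at 9:00 and at 9:40, we discard the second state. If the tide makes the choice, we need the values of both. After $h$ such crossings there may be $2^h$ distinct times, all contributing to the answer. An adversary causes a similar difficulty: when Max and Min alternate, the state that decides the game need be neither the earliest nor the latest at its location.

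## 3 VALID AND CONSISTENT DOMINANCE

We call the relation *valid* if $x\succeq y$ implies $V(x)\ge V(y)$. This is all that deterministic single-agent search needs.

An *upper set* is a set that contains every state dominating one of its members, and a *lower set* is the complement of an upper set. We call the relation *consistent* if $x\succeq y$ implies $u(x)\ge u(y)$ at stage $H$, and at earlier stages implies $\Phi_x\ge\Phi_y$ and

$$P(S\mid x,a)\ge P(S\mid y,a)\quad\text{for every move } a \text{ and upper set } S. \tag{2}$$

For states consisting of a location and a time, (2) is the stochastic consistency condition of Wellman, Ford, and Larson. For a deterministic game it says that $xa\succeq ya$.

Consistency implies validity, by backward induction. If $V$ is monotone at one stage, then the sets $\{V>t\}$ are upper sets. Integrating (2) over $t$ gives, at the preceding stage,

$$x\succeq y\quad\Longrightarrow\quad Q(x,a)\ge Q(y,a)\ \text{ for every } a. \tag{3}$$

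It follows that $V(x)\ge V(y)$.

The obvious way to use dominance in a game is to search depth first, store solved states, and use them as bounds on comparable states. This can fail even under consistency. Let states be bit strings, let Max append one bit at each stage, and let every play be a loss. Put $x\succeq y$ if the strings end in the same bit and $x\ge y$ as binary numbers. The relation is consistent and has width two. Yet a search that tries 0 first never meets a state dominated by a stored one, and so visits the entire tree. We need a way to choose states whose solutions are worth storing.

## 4 FORK SEARCH

Our method looks for a state with one successor that is provably good and another that is provably bad. The first fact will be informative at all better states, and the second at all worse states. Such a pair therefore tells us something about every comparable state. We first show, in abstract form, how to find one.

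### 4.1 TEST TREES

A *test tree* is a finite rooted tree of height at most $H$. Each node $t$, called a test, carries two assertions, $t^+$ and $t^-$, which need not exclude each other. Each leaf has a label, $+$ or $-$. The tests at each depth carry a reflexive, transitive relation $\succeq$ of width at most $W$. *Expanding* a test reveals its label or its children. We require the following, for each sign $s$.

- **(T1)** If $t$ is a leaf labeled $s$, then $t^s$ holds.
- **(T2)** If $t$ is not a leaf and $c^s$ holds for all its children $c$, then $t^s$ holds.
- **(T3)** If $t\succeq r$, then $r^+$ implies $t^+$, and $t^-$ implies $r^-$.

The procedure **Sweep**$(t,s)$ tries to prove $t^s$ by ordinary dominance pruning. It starts with the frontier $\{t\}$ and repeats these steps.

1. If the frontier is empty, report success.
2. Keep only the minimal tests of the frontier if $s=+$, or the maximal ones if $s=-$. Keep one representative of equivalent tests.
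3. Expand the tests kept. If one is a leaf whose label is not $s$, stop and return it. Otherwise, their children form the next frontier.

A sweep expands at most $W(H+1)$ tests. If it succeeds, then assertion $s$ holds for every test in every frontier. This follows by induction from the last frontier, using (T1) and (T2) for the tests kept and (T3) for those discarded. A failed sweep proves nothing about $t$, but it supplies a leaf of the opposite label below $t$.

### 4.2 FINDING A FORK

A *fork* is a test together with two distinct children $c$ and $d$ such that $c^+$ and $d^-$ hold. The algorithm **Fork** is as follows.

**Input**: a test tree with root $t$.

**Output**: a true assertion about $t$, or a fork.

**Procedure**:

1. Run Sweep$(t,+)$ and Sweep$(t,-)$. If either succeeds, return its assertion. Otherwise we have a leaf $p$ labeled $+$ and a leaf $m$ labeled $-$.
2. Let $y$ be the deepest common ancestor of $p$ and $m$. Let $c$ and $d$ be its children on the paths to $p$ and $m$, respectively.
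3. Run Sweep$(c,+)$. If it fails, replace $m$ by the leaf returned and go to step 2.
4. Run Sweep$(d,-)$. If it fails, replace $p$ by the leaf returned and go to step 2.
5. Return the fork $(y,c,d)$.

**Lemma 1** *Fork is correct and performs at most $2H+2$ sweeps. It relies on (T1) and (T2) only at the tests it expands.*

*Proof*: The leaves $p$ and $m$ have different labels, so they are distinct and step 2 is well defined. Every assertion returned comes from a successful sweep. If step 3 fails, both leaves now lie in the subtree of $c$. If step 4 fails, both lie in the subtree of $d$. In either case the depth of $y$ increases. Since this depth is less than $H$, step 2 is executed at most $H$ times. QED.

## 5 DETERMINISTIC GAMES

Fix a threshold $\theta$, and say that a state *wins* if its value is at least $\theta$. Everything below applies equally if winning means a value strictly greater than $\theta$. We treat states with different players to move as incomparable, which at most doubles the width.

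**Input**: a deterministic game and a threshold.

**Output**: whether $x_0$ wins.

**Data structures**:

- A table, initially empty, of records "$xa$ wins" and "$xa$ loses." A move $a$ at $y$ is *won* if the table records that $xa$ wins for some $x\preceq y$. It is *lost* if the table records that $xa$ loses for some $x\succeq y$. Otherwise it is *open*.
- A test tree rooted at $x_0$, determined by the table and generated as needed. Its tests are states, with assertions "wins" ($+$) and "loses" ($-$).
  - A state of stage $H$ is a leaf, labeled according to its payoff.
  - A Max state is a $+$ leaf if some move is won, and a $-$ leaf if all moves are lost.
  - A Min state is a $-$ leaf if some move is lost, and a $+$ leaf if all moves are won.
  - Any other state has as children its successors under the open moves.

**Procedure**:

1. Run Fork. If it returns an assertion about $x_0$, report it.
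2. Otherwise it returns a state $y$ and open moves $a,b$ such that $ya$ wins and $yb$ loses. Record both facts and go to step 1.

This algorithm needs less than consistency.

**Theorem 1** *Consider a deterministic game with a dominance relation of width at most $w$ that satisfies (3) and under which payoffs are monotone. In particular, any consistent relation qualifies. Then the winner can be found deterministically with $O(Aw^2H^3)$ expansions, and the exact value $V(x_0)$ with $O(A^3w^4H^5)$ expansions. The running times are polynomial in $A$, $w$, and $H$, and payoffs are used only through comparisons.*

*Proof*: Suppose the records are true. By (3), won moves lead to winning states and lost moves to losing states, which gives (T1). A Max state that is not a leaf has an open move and no won move. It therefore wins if all its open moves win, and loses if they all lose. Min states are symmetric, which gives (T2). Condition (3) and monotone payoffs imply validity, which is (T3). By Lemma 1, the new records and the final answer are true.

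To count the forks, assign to each its stage and its *bad move*. This is the losing move if Max is to play, and the winning move if Min is to play. Suppose that a fork at $y$ and a later fork at $y'$ have the same stage and bad move, and that $y$ and $y'$ are comparable. Say both are Max states, and the first fork recorded that $ya$ wins and $yb$ loses.

- If $y'\succeq y$, then $a$ is won at $y'$, so $y'$ is a leaf.
- If $y\succeq y'$, then $b$ is lost at $y'$, so $b$ is not open.

Both are contradictions, and Min states are symmetric. Forks with the same stage and bad move are thus pairwise incomparable, and there are $O(AwH)$ forks in all. By Lemma 1 there are $O(AwH^2)$ sweeps, each with $O(wH)$ expansions.

For the exact value we use parametric search (Megiddo 1979). The procedure consults $\theta$ only by asking whether $u(z)\ge\theta$ for a generated state $z$. It asks $O(w)$ such questions per sweep. Run it with the unknown threshold $\theta=V(x_0)$, and answer each question by a separate run that decides whether $V(x_0)>u(z)$. The total cost is within the stated bound.

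The outer run reports a win. At least one of its questions was answered yes, since otherwise it would also report a win for a threshold exceeding every payoff. Let $\theta'\ge V(x_0)$ be the least payoff for which the answer was yes. A run with threshold $\theta'$ receives exactly the same answers, so it too reports a win. Hence $V(x_0)=\theta'$. QED.

## 6 STOCHASTIC GAMES

Chance raises two further difficulties. The successors of a state must be tested against many thresholds. Moreover, the samples drawn at one state have no given correspondence with those drawn at another. We therefore store facts about the successors themselves, and measure progress by the probability that those facts cover.

### 6.1 APPROXIMATE TESTS

Given $\varepsilon\in(0,1)$, set

$$K=\lceil 4H/\varepsilon\rceil,\qquad \rho=\frac1{2wK},\qquad \xi=\frac\rho4,\qquad e_h=\frac{3(H-h)}K .$$

A test is now a pair $(x,k)$, where $x$ is a state of some stage $h$ and $k\in\{1,\dots,K\}$ is a *level*. Its assertions are

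$$(x,k)^+:\ V(x)\ge k/K-e_h,\qquad\quad (x,k)^-:\ V(x)\le k/K+e_h .$$

We put $(x,k)\succeq(y,k)$ when $x\succeq y$, and leave different levels incomparable. Validity gives (T3), with $W=wK$.

The table stores assertions. A test $(z,k)$ is *known positive* if the table contains $(y,k)^+$ for some $y\preceq z$. It is *known negative* if the table contains $(y,k)^-$ for some $y\succeq z$. A test may be both, and it is *open* if it is neither.

The first time a test at a nonterminal state $x$ is expanded, we draw and keep $n$ independent successors for each move $a$. These give $nK$ tests for that move, counted with multiplicity. Define

$$\ell_a=\text{the fraction of these tests that are known positive},$$
$$r_a=\text{the fraction of these tests that are not known negative}.$$

Call one of these tests *central* if it is open and, among the open tests of the same move and level, at least $\rho n$ dominate it and at least $\rho n$ are dominated by it. A test counts toward both of its own totals.

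Partition the open tests of one move and level into at most $w$ chains. Fewer than $\rho n$ tests at each end of a chain can fail to be central. Since $2w\rho=1/K$,

$$\text{at most a fraction } 1/K \text{ of the tests of a move are open but not central.} \tag{4}$$

We can now define the test tree. At stage $H$, the test $(x,k)$ is a leaf, labeled $+$ if $u(x)\ge k/K$ and $-$ otherwise. At earlier stages we use the first rule that applies.

1. If $\Phi_x(\ell)\ge k/K$, it is a $+$ leaf.
2. If $\Phi_x(r)\le k/K$, it is a $-$ leaf.
3. Otherwise its children are the central tests of all its moves. If there are none, it is a $+$ leaf.

Call the sample for $(x,a)$ *accurate* if two conditions hold. First, its average of $V$ is within $\xi$ of $Q(x,a)$. Second, every finitely generated upper or lower set has sample frequency within $\xi$ of its probability.

**Lemma 2** *If the assertions in the table are true and the samples at $x$ are accurate, then (T1) and (T2) hold at every test $(x,k)$.*

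*Proof*: Stage $H$ is immediate. Let $x$ have stage $h<H$, write $e=e_{h+1}$, and let $z$ be a successor. If $(z,k)^+$ holds for $j$ levels, then $V(z)\ge j/K-e$. If $(z,k)^-$ holds for $j$ levels, then $V(z)\le1-j/K+1/K+e$. Average these inequalities over the sample for move $a$, and use $\xi\le1/K$. If fractions $p^+$ and $p^-$ of the tests of that move satisfy their positive and negative assertions, then

$$p^+-e-1/K\ \le\ Q(x,a)\ \le\ 1-p^-+e+2/K. \tag{5}$$

The table guarantees $p^+\ge\ell_a$ and $p^-\ge1-r_a$. Since $e_h=e+3/K$, we obtain $\ell_a-e_h\le Q(x,a)\le r_a+e_h$. With (1), this justifies rules 1 and 2.

Under rule 3 we have $\Phi_x(\ell)<k/K<\Phi_x(r)$. Suppose that all central tests satisfy their positive assertions, as is vacuously true if there are none. A test that is not known negative is either known positive or open, so (4) gives $p^+\ge r_a-1/K$. By (5), $Q(x,a)\ge r_a-e_h$ for every $a$. By (1), $V(x)\ge k/K-e_h$.

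Suppose instead that all central tests satisfy their negative assertions. Then $p^-\ge1-\ell_a-1/K$, so $Q(x,a)\le\ell_a+e_h$ for every $a$. Hence $V(x)\le k/K+e_h$. QED.

### 6.2 THE ALGORITHM

**Input**: a problem as in Section 2, an error $\varepsilon$, and a failure probability $\delta$.

**Output**: an estimate of $V(x_0)$.

**Procedure**:

1. Start with an empty table.
2. For each $k=1,\dots,K$, run Fork from $(x_0,k)$ repeatedly until it returns an assertion about that test. Whenever it returns a fork, add the two assertions about the children to the table.
3. Return $k^*/K$, where $k^*$ is the largest level for which the assertion returned was positive, or 0 if there is none.

**Theorem 2** *Suppose that payoffs lie in $[0,1]$, backups satisfy (1), and the dominance relation is consistent with width at most $w$. For a suitable sample size $n$, with probability at least $1-\delta$, the algorithm returns a number within $\varepsilon$ of $V(x_0)$ after drawing*

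$$\tilde O\big(A^3w^7H^{10}\varepsilon^{-7}\big)$$

*samples, in time polynomial in this quantity. Here $\tilde O$ hides logarithmic factors in $A$, $w$, $H$, $1/\varepsilon$, and $1/\delta$.*

*Proof*: We first follow the run for as long as all samples drawn are accurate. By Lemmas 1 and 2, every assertion returned is true. Level $k^*$ was reported positive unless $k^*=0$, and level $k^*+1$ was reported negative unless $k^*=K$. The error is therefore at most $e_0+1/K\le\varepsilon$.

Next we count forks. Consider a fork at a state $y$ of stage $h$. It adds an assertion $(z,k)^+$ arising from some move $a$, and an assertion $(z',k')^-$ arising from some move $a'$. After this addition, let $S$ be the upper set of states of stage $h+1$ known positive at level $k$. Let $T$ be the lower set of states known negative at level $k'$.

Both children are central, so the addition increases the sample frequencies of these two sets by at least $\rho$. By accuracy, it increases each of $P(S\mid y,a)$ and $P(T\mid y,a')$ by at least $\rho-2\xi=\rho/2$. Give the fork the *signature*

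$$\Big(h,\ a,\ k,\ a',\ k',\ \big\lfloor 2P(S\mid y,a)/\rho\big\rfloor,\ \big\lfloor 2P(T\mid y,a')/\rho\big\rfloor\Big).$$

Suppose that a later fork, at $y'$, agrees with this one in the first five entries.

- Let $y'\succeq y$. Just before the later fork, the known positive set contains $S$. By (2), its probability under $(y',a)$ is at least $P(S\mid y,a)$. The later fork adds at least $\rho/2$, so its sixth entry is larger.
- Let $y\succeq y'$. The same argument, applied to the lower set $T$, shows that the seventh entry is larger.

Forks with equal signatures therefore occur at pairwise incomparable states. The number of forks is at most

$$w\cdot HA^2K^2(4wK+1)^2=O(A^2w^3HK^4).$$

All but $K$ calls to Fork return a fork, and each call expands $O(wKH^2)$ tests. So the run ends within $N=O(A^2w^4H^3K^5)$ expansions. This bound does not depend on $n$.

It remains to make the samples of the first $N$ expansions accurate. A set shattered by upper sets, or by lower sets, is pairwise incomparable. Both families thus have VC dimension at most $w$. We use the uniform convergence theorem of Vapnik and Chervonenkis (1971): for such a family,

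$$n=O\big(\xi^{-2}\,[\,w\log(1/\xi)+\log(1/\delta')\,]\big)$$

independent draws put all frequencies within $\xi$ of their probabilities, except with probability $\delta'$. Hoeffding's inequality gives the same guarantee for the average of $V$.

Each sample consists of fresh draws, conditional on the earlier run. A union bound with $\delta'=\delta/(3AN)$ therefore suffices. We obtain $n=\tilde O(w^3K^2)$, and the total number of draws is at most $NAn$. The remaining work consists of counting, backup evaluations, and pairwise comparisons. QED.

### 6.3 STRATEGIES AND TIME-DEPENDENT NETWORKS

Value estimates yield strategies by replanning, as in sparse sampling (Kearns, Mansour, & Ng 2002).

**Corollary** *Under the hypotheses of Theorem 2, suppose that each backup is a maximum, a minimum, or the value of a matrix game. Then Max can secure expected payoff at least $V(x_0)-\varepsilon$ against every opponent, using time polynomial in $A$, $w$, $H$, and $1/\varepsilon$ per move.*

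*Proof*: At the current state $x$, estimate each $Q(x,a)$ by applying Theorem 2 with initial state $x$ and initial backup $v\mapsto v_a$. Use error $\varepsilon/(4H)$ and total failure probability $\varepsilon/(2H)$, and cut off any run that exceeds its time bound. Play optimally for the estimates. If they are all correct, the expected value of the next state is at least $V(x)-\varepsilon/(2H)$, whatever the opponent does. Failure costs at most a further $\varepsilon/(2H)$ in expectation. Summing over the stages gives the result. QED.

In particular, consider a stochastically consistent transportation network, a nonincreasing utility of arrival time with values in $[0,1]$, and trips of at most $H$ edges. Pad finished trips with dummy moves, and give utility 0 to trips that miss the destination. The width is at most the number of nodes, and in an acyclic network so is $H$. We obtain $\varepsilon$-optimal adaptive routing in polynomial time from a simulator of travel times. No timetable, time grid, or smoothness assumption is required. The same holds if, after each choice of edge, an adversary selects its travel-time model from a polynomially long list of consistent alternatives.

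## 7 VALIDITY IS NOT ENOUGH

Sweeps need only a valid relation. Consistency, or its consequence (3), entered when we reused facts and counted forks. We now show that no algorithm achieves a polynomial bound from validity alone.

### 7.1 A FAMILY OF GAMES

The idea is to hide one secret behind another, recursively, so that the secrets must be discovered in sequence.

Fix $L\ge1$ and $M=2^L$. Let $I(R)$ be the set of half-integers in $(-R,R)$, so that $I(M/2)$ has $M$ elements. A *gadget* is a layered win-or-lose game with a *secret* $\alpha$ that is uniformly distributed in $I(M/2)$. It has two properties.

- Its top layer consists of the states $(\sigma,s)$, with sign $\sigma=\pm1$ and $s\in\mathbb Z$. The state $(\sigma,s)$ wins iff $s<\sigma\alpha$.
- Every state has a sign. In each layer, the states of one sign are linearly ordered, with winners above losers. States of different signs are incomparable.

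The second property says that the relation is valid and has width two. A gadget of rank 0 is a single terminal layer, in which smaller $s$ is better.

A gadget of rank $d+1$ is built from independent gadgets $G_1$ and $G_2$ of rank $d$, with secrets $\beta_1$ and $\beta_2$. It begins with new layers $0,\dots,L$. Each is a copy of $\{\pm1\}\times\mathbb Z$, with smaller $s$ better. Define

$$\alpha_L=M\beta_1+\beta_2,\qquad \alpha_j=|\alpha_{j+1}|-c_j,\qquad c_j=2^{j-1}M\quad(0\le j<L).$$

Then $\alpha_j\in I(2^{j-1}M)$. The new secret is $\alpha_0$.

For $j<L$, the state $(\sigma,s)$ of layer $j$ belongs to Max if $\sigma=+1$ and to Min otherwise. Its two successors are $(+1,s+\sigma c_j)$ and $(-1,s+\sigma c_j)$.

A state $(\sigma,s)$ of layer $L$ has one move. We call the state *inner* if

$$\beta_1=\sigma\big(\lfloor s/M\rfloor+\tfrac12\big). \tag{6}$$

An inner state moves to the top state $(\sigma,s-\sigma M\beta_1)$ of $G_2$. Any other state moves to the top state $(\sigma,\lfloor s/M\rfloor)$ of $G_1$.

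Each remaining layer is the disjoint union of the corresponding layers of $G_1$ and $G_2$. Within each sign we keep the two orders, and insert all states of $G_2$ between the winners and the losers of $G_1$. Winners therefore remain above losers.

We check that $(\sigma,s)$ in layer $j$ wins iff $s<\sigma\alpha_j$. For inner states of layer $L$ this is immediate. For the other states of that layer, it holds because $\sigma\alpha_L$ lies strictly between $M(\sigma\beta_1-\frac12)$ and $M(\sigma\beta_1+\frac12)$. For $j<L$, a Max state wins iff $s+c_j<|\alpha_{j+1}|$, and a Min state wins iff $s-c_j<-|\alpha_{j+1}|$, as required.

Finally, for fixed $\beta_1$, the map $\beta_2\mapsto\alpha_0$ is a bijection of $I(M/2)$. Indeed, the possible values of $\alpha_L$ lie between two consecutive multiples of $M$. The same is true of $\alpha_{L-1},\dots,\alpha_1$, since $c_j$ is a multiple of $M$ for $j\ge1$. Each absolute value thus acts injectively. In particular, $\alpha_0$ is uniform and independent of $G_1$.

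### 7.2 THE BOUND

**Theorem 3** *Consider deterministic win-or-lose games with horizon $H\ge8$, at most two moves per state, and a valid dominance relation.*

*(a) Even for width two, every randomized algorithm that finds the winner with probability at least $2/3$ must generate more than $2^{\sqrt{H/2}-3}$ states in the worst case.*

*(b) For width $w$, generating $w\,2^{O(\sqrt{H\log H})}$ states suffices.*

*Proof*: (a) A *probe* of a gadget specifies a top state and a complete sequence of moves. It reveals the outcome of that play, and all comparisons between its states and those of earlier probes. The player to move depends only on the layer and the sign, both of which the probe determines. Hence an algorithm that generates $m$ states can be simulated with $m$ probes.

Consider a guessing problem on a gadget of rank $d$. There are $2^d$ rounds. In each, the algorithm first guesses the secret and then makes one probe. Let $p_d$ be the highest achievable probability that some guess is correct. Clearly $p_0=1/M$. We claim that

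$$p_{d+1}\le2p_d+2^d/M. \tag{7}$$

In a gadget of rank $d+1$, the states that a probe visits in layers $0,\dots,L$, and the order among them, do not depend on any secret. Define the *idealized* run by sending every probe to $G_1$, as if no state were inner. It agrees with the real run until the first inner probe is answered. By (6), each probe determines a guess for $\beta_1$ before it is answered, and the probe is inner exactly when this guess is correct. Consequently,

$$\Pr(\text{one of the first } 2^d \text{ probes is inner})\le p_d. \tag{8}$$

At a cost of $p_d$, we may therefore idealize the first $2^d$ rounds. Their guesses are then independent of $\alpha_0$, and succeed with total probability at most $2^d/M$.

For the last $2^d$ rounds, reveal all of $G_1$ to the algorithm. This reveals nothing about $G_2$. A comparison between states of $G_1$ and $G_2$ with the same sign depends only on whether the former wins. Each remaining probe can thus be answered with at most one probe of $G_2$. By the bijection above, each guess for $\alpha_0$ is a guess for $\beta_2$. These rounds succeed with probability at most $p_d$, which proves (7).

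By induction, $p_d\le(d+2)2^{d-1}/M$. Choose $L=2d+3$, so that $p_d\le1/8$. Start the game at the top state $(+1,0)$ of a gadget of rank $d+1$. This state wins iff $\alpha_0>0$, an event of probability $1/2$ that is independent of the idealized run. By (8), an algorithm making at most $2^d$ probes is correct with probability at most $1/2+1/8<2/3$.

The gadget has horizon $(d+1)(L+1)=2(d+1)(d+2)$. Take $d=\lfloor\sqrt{H/2}\rfloor-2$, and pad to horizon $H$ with forced initial moves.

(b) We solve a batch of at most $w$ states of one stage as follows. Generate all their descendants for $\lambda$ stages, or until the game ends. If it has not ended, partition the deepest descendants into at most $w$ chains. By validity, the winners form an upper segment of each chain. Locate these segments by simultaneous binary searches, and back up the results.

A chain has at most $2^H$ elements, so there are at most $H+1$ rounds of binary search. Each round is a recursive call on a batch of at most $w$ states. The number of states generated is $O\big(w2^\lambda(H+1)^{\lceil H/\lambda\rceil}\big)$. Take $\lambda=\lceil\sqrt{H\log_2H}\,\rceil$. QED.

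## 8 RELATED WORK

Dominance pruning has long been used in branch-and-bound (Ibaraki 1977), and more recently in classical planning (Torralba & Hoffmann 2015). Our consistency condition is that of Wellman, Ford, and Larson (1995), stated for a general ordering. Their main algorithm compares arrival distributions in order to find an optimal open-loop path. We compare individual states and seek adaptive strategies, so our results do not bound the cost of their open-loop problem.

Without structural assumptions, evaluating a game tree takes time exponential in its depth, even with randomization (Saks & Wigderson 1986). Sparse sampling (Kearns, Mansour, & Ng 2002) is independent of the number of states, but exponential in the horizon. Grill et al. (2019) obtain bounds polynomial in $1/\varepsilon$ for entropy-regularized games, with the discount and regularization held fixed.

Monotone dynamic programs with a scalar state admit approximation schemes (Halman et al. 2014), and Hoy and Nikolova (2015) give one for routing policies. These methods work backward, locating the steps of each value function by search along the state axis. That approach also accommodates minimizing nodes. However, it must evaluate states of its own choosing, and its cost depends on their numerical range. Alon and Halman (2022) obtain strongly polynomial schemes under additional structural conditions. Jiang and Powell (2015) exploit a general partial order in a forward, sampling-based method, and prove asymptotic convergence for finite state spaces.

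In verification, antichain algorithms represent the winning region of a game by its extreme elements. They operate backward through a predecessor computation (De Wulf, Doyen, & Raskin 2006), or forward with stored winning and losing states (Filiot, Jin, & Raskin 2009; Geeraerts, Goossens, & Stainer 2014). The forward methods are the closest precedent for our tables. We know of no bound for them that is polynomial in width and horizon.

Several ingredients are borrowed. Restarting a search whenever it acquires one of a limited number of new facts is familiar from local planning with linear features (Yin et al. 2022). The construction in Section 7 combines repeated folding, as in depth separations for neural networks (Telgarsky 2016), with nested secrets reminiscent of recursive Fourier sampling (Bernstein & Vazirani 1997). The contributions of this paper are the Fork procedure, the resulting polynomial bounds for games, and the separation between valid and consistent dominance.

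## 9 DISCUSSION AND EXTENSIONS

A consistent dominance relation of small width makes forward search polynomial, whether the other moves are made by chance, by an opponent, or by both. The algorithms need no numerical description of a state, no predecessor operator, and no given decomposition of the order into chains. Theorem 3 shows that once an opponent is present, it matters how dominance interacts with the moves.

The results have limits. Some dependence on width is unavoidable, since a single winning state may be hidden among $w$ incomparable ones, and orderings on several numerical attributes can have very large width. The exponents in Theorem 2 are high, and we have not tried to minimize them. The algorithms also return to states generated earlier, so they require a simulator.

Two questions remain open. The first is whether consistent games can be solved efficiently from complete plays alone, without such returns. The second is whether validity suffices for a polynomial additive approximation when there is chance but no adversary. Our lower bound uses both players, and does not decide that case.
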